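# The NTK Trace Law Survives the Catapult: A Full-Spectrum Loss Curve Beyond the Stability Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

When the initial residual is aligned with the neural tangent kernel (NTK) $K$, the training loss of a wide network follows the trace law $\mathrm{tr}[(I-\eta K)^{2t}K]$. This law has been proved for small learning rates $\eta$. It diverges once $\eta\lambda_1>2$, where $\lambda_1$ is the top eigenvalue of $K$. We extend it past this threshold for smooth fully connected networks of any fixed depth. The excess $\delta=\eta\lambda_1-2$ may be as large as $m^{-1/k}$, where $m$ is the width and $k$ is arbitrarily large. The loss then grows by a factor of order $m\delta^2$, traces an explicit $\mathrm{sech}^2$ spike, and returns to the trace law of the *initial* kernel with its top term removed. The spike and the return require no lower bound on the smallest NTK eigenvalue. With one hidden layer, and width at least the fifth power of the condition number, the curve is valid for all time and the loss converges to zero.

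## 1 Introduction

A wide network trained with a small learning rate behaves like its linearization (Jacot et al., 2018; Lee et al., 2019). Each eigen-component of the residual is multiplied by $1-\eta\lambda_i$ at every step. Anonymous (2026) observed that on real data the squared components start out proportional to $\lambda_i$. Their Theorem 5.4 turns this observation into matching upper and lower bounds on the loss, both proportional to $\mathrm{tr}[(I-\eta K)^{2t}K]$. We call this the *trace law*. They leave open what happens when the kernel evolves.

Raising the learning rate above $2/\lambda_1$ forces the kernel to evolve. The loss grows exponentially until the top eigenvalue has dropped enough to restore stability. This is the catapult of Lewkowycz et al. (2020). At its peak the residual can be almost $\sqrt m$ times its initial size. A tiny leak from the unstable direction would therefore erase the alignment on which the trace law rests. We prove that, near the threshold, the lasting leak is negligible even compared with the initial residual.

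**Theorem 1.1** (Informal version of Theorem 3.3). *Let $\eta\lambda_1=2+\delta$ with $m^{-1/10}\le\delta\le m^{-1/k}$. If the top NTK eigenvalue is separated and the initial residual is aligned with the NTK, then through the catapult and well beyond its end,*

$$\mathcal L(\mathbf w_t)\approx \frac{A^2}{2}\,\mathrm{sech}^2\big(\delta(t-t_*)\big)+\frac c2\sum_{i\ge2}\lambda_i(1-\eta\lambda_i)^{2t}.$$

*The height $A$ and the time $t_*$ are explicit functions of the initialization and the learning rate.*

**Summary of Contributions.**

- We extend the trace law to unstable learning rates, and determine the height, time and shape of the spike.
- We show that all other eigen-components pass through the spike essentially undisturbed. The admissible $\delta$ does not depend on $\lambda_{\min}$, and the sample size may be any fixed power of the width.
- For one hidden layer, we prove global convergence when $\delta$ is as large as an arbitrarily small power of $\lambda_{\min}/\lambda_1$.

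### 1.1 Related Work

**Loss curves in the NTK regime:** Full-spectrum descriptions appear in Arora et al. (2019), Velikanov & Yarotsky (2021), Marreddy & Liu (2026) and Anonymous (2026). Linearization bounds that avoid $\lambda_{\min}$ are given by Boix-Adserà & Littwin (2023), Nguyen & Mücke (2023) and Zhou et al. (2026). These works treat gradient flow or stable learning rates. Our comparison of two linear dynamics through their Jacobians follows an idea of Boix-Adserà & Littwin.

**Large learning rates:** Lewkowycz et al. (2020) derived a recursion for the residual and the top eigenvalue in a two-layer linear network. Zhu et al. (2022) and Meltzer et al. (2023) proved catapults in quadratic models and two-layer homogeneous networks. Our planar recursion is a version of this mechanism and of the self-stabilization of Damian et al. (2023). MacDonald et al. (2025), MacDonald & Vidal (2026) and Gan (2026) analyze large steps locally, near the minimizers of a fixed loss.

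Closest to our conclusion is the experimental finding of Zhu et al. (2023) that catapults stay in the top NTK eigenspace. To our knowledge, no earlier theorem identifies the remaining components of a deep network after a catapult, on the scale of the initial residual and uniformly in $\lambda_{\min}$.

**Techniques:** We use a discrete form of the neural tangent hierarchy of Huang & Yau (2020). The smallness of its odd levels at initialization is known from their work and from Dyer & Gur-Ari (2020). Our "expressions" are tensor programs in the sense of Yang (2019). Separating fast and slow motion to all orders, and doing so through high time derivatives, are classical ideas (Neishtadt, 1984; Gear et al., 2005).

## 2 Preliminaries

Fix inputs $\mathbf x_1,\dots,\mathbf x_n\in\mathbb R^d$ with $\|\mathbf x_i\|\le1$, and labels $\mathbf y\in\mathbb R^n$. The network has $L$ hidden layers of width $m$:

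$$z^1=W^1\mathbf x,\qquad z^{l}=m^{-1/2}W^{l}\sigma(z^{l-1}),\qquad f(\mathbf w;\mathbf x)=m^{-1/2}\langle \mathbf a,\sigma(z^L)\rangle .$$

All parameters are trained, starting from independent $N(0,1)$ values. The activation $\sigma$ is smooth, and each of its derivatives of order at least one is bounded. Examples are tanh, sigmoid, softplus and GELU.

Let $\mathbf r(\mathbf w)=(f(\mathbf w;\mathbf x_i)-y_i)_{i\le n}$ and $\mathcal L=\frac12\|\mathbf r\|^2$. Gradient descent is $\mathbf w_{t+1}=\mathbf w_t-\eta\nabla\mathcal L(\mathbf w_t)$, and we write $\mathbf r_t=\mathbf r(\mathbf w_t)$.

With $J=D\mathbf r$, the NTK is $K(\mathbf w)=J(\mathbf w)J(\mathbf w)^\top$. The matrix $K=K(\mathbf w_0)$ has eigenvalues $\lambda_1\ge\dots\ge\lambda_n=\lambda_{\min}\ge0$ and orthonormal eigenvectors $\mathbf v_i$, with $\langle\mathbf v_1,\mathbf r_0\rangle\ge0$. Let $K_{\rm hid}$ be the part of $K$ contributed by $W^1,\dots,W^L$. Throughout,

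$$\kappa=\lambda_1/\lambda_{\min}\in[1,\infty],\qquad \delta=\eta\lambda_1-2 .$$

The alignment hypothesis of Anonymous (2026, Condition 5.2) is

$$c_-\lambda_i\le\langle\mathbf v_i,\mathbf r_0\rangle^2\le c_+\lambda_i\qquad\text{for all } i. \tag{1}$$

## 3 A Trace Law for Unstable Learning Rates

### 3.1 Where Existing Theory Stops

**Theorem 3.1** (Informal; Anonymous, 2026, Theorem 5.4). *Assume (1), and let $\mathcal L$ and $f$ be $\beta$-smooth and $\beta_f$-smooth. Let $\eta\le1/(2\beta+\beta_f\sqrt{2\mathcal L(\mathbf w_0)})$, and let $m$ exceed a polynomial of degree $6L+4$ in $1/\lambda_{\min}$. Then, up to an additive $\varepsilon/2$, the loss lies between $\frac{c_-}{2}\mathrm{tr}[(I-\eta K)^{2t}K]$ and $\frac{c_+}{2}\mathrm{tr}[(I-\eta K)^{2t}K]$.*

The proof rests on the network Hessian having norm about $m^{-1/2}$. That property alone cannot carry the law across the threshold. Consider the model

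$$\mathbf r(w_1,w_2)=\big(1+w_1+w_1w_2/\sqrt m,\;\; w_2^2/\sqrt m\big),$$

started at the origin with $0<\delta\le 1$. Its Hessians are $O(m^{-1/2})$, its kernel is $\mathrm{diag}(1,0)$, and the linear prediction for the second residual is zero. Every point with $\eta\|K(\mathbf w)\|\le2$ has $|w_2|\ge\delta\sqrt m/8$. So once stability is restored, the second residual is at least $\delta^2\sqrt m/64$. This diverges for $\delta\gg m^{-1/4}$, which includes the whole range of our theorem.

### 3.2 The trace law survives the catapult

We need a condition at the top of the spectrum.

**Condition 3.2.** For a constant $\nu>0$,

$$\lambda_1-\lambda_2\ge\nu n,\qquad \mathbf v_1^\top K_{\rm hid}\mathbf v_1\ge\nu n,\qquad \nu n\le\langle\mathbf v_1,\mathbf r_0\rangle^2\le\|\mathbf r_0\|^2\le n/\nu .$$

The first two inequalities hold whenever the entries of $K$ and $K_{\rm hid}$ lie between two positive constants (Appendix A.8). The infinite-width NTK has such entries for softplus or sigmoid networks whose inputs have inner products bounded below by a positive constant. Since $\mathrm{tr}K=O(n)$, the last inequalities then follow from (1) with constant $c_\pm$.

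Let $\nabla\lambda_1$ be the gradient of the top eigenvalue of $K(\mathbf w)$ at $\mathbf w_0$. Define $A$, $t_*>0$ and the predicted residual $\hat{\mathbf r}_t$ by

$$A=\frac{\delta\,\lambda_1^{3/2}}{\sqrt2\,\|\nabla\lambda_1\|},\qquad A\,\mathrm{sech}(\delta t_*)=\langle\mathbf v_1,\mathbf r_0\rangle,$$

$$\hat{\mathbf r}_t=(-1)^tA\,\mathrm{sech}\big(\delta(t-t_*)\big)\mathbf v_1+\sum_{i\ge2}(1-\eta\lambda_i)^t\langle\mathbf v_i,\mathbf r_0\rangle\mathbf v_i .$$

**Theorem 3.3.** *Fix an integer $k\ge10$ and $\gamma\in(0,\frac12)$. Let $m\ge m_0(L,\sigma,\nu,k,\gamma)$ and $n\le m^k$. With probability at least $1-1/m$, the following holds whenever Condition 3.2 does.*

*Let $m^{-1/10}\le\delta\le m^{-1/k}$ and $\delta^{1/2-\gamma}\le\varepsilon\le1$. Then $A^2\asymp m\delta^2\|\mathbf r_0\|^2$ and $t_*=\frac1{2\delta}(\log(m\delta^2)+O(1))$. Moreover,*

$$\|\mathbf r_t-\hat{\mathbf r}_t\|\le\varepsilon\big(\|\hat{\mathbf r}_t\|+\|\mathbf r_0\|\big),\qquad
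\big|\eta\|K(\mathbf w_t)\|-2+\delta\tanh(\delta(t-t_*))\big|\le\varepsilon\delta \tag{2}$$

*in each of these cases:*

*(a) for $t\le\varepsilon^2\delta^{-2+\gamma}$, even if $K$ is singular;*

*(b) for all $t\ge0$, if $\kappa\le\varepsilon^2\delta^{-2+\gamma}$;*

*(c) for all $t\ge0$, if $L=1$ and $m\ge\kappa^5$.*

*In cases (b) and (c), $\mathbf w_t$ converges to a point of zero loss.*

*Proof.* See Appendix A.2. □

The horizon in (a) is at least $\delta^{-1-\gamma}$. This is much longer than the spike, which ends near time $2t_*$. In (c), the choice $m\approx\kappa^5$ allows $\delta\approx\kappa^{-5/k}$ for every $k$.

Squaring (2) gives the extension of Theorem 3.1.

**Corollary 3.4.** *In the setting of Theorem 3.3, $|\mathcal L(\mathbf w_t)-\hat{\mathcal L}_t|\le5\varepsilon(\hat{\mathcal L}_t+\mathcal L(\mathbf w_0))$, where $\hat{\mathcal L}_t=\frac12\|\hat{\mathbf r}_t\|^2$. Under (1),*

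$$\frac{c_-}2\sum_{i\ge2}\lambda_i(1-\eta\lambda_i)^{2t}\le\hat{\mathcal L}_t-\frac{A^2}2\,\mathrm{sech}^2\big(\delta(t-t_*)\big)\le\frac{c_+}2\sum_{i\ge2}\lambda_i(1-\eta\lambda_i)^{2t}.$$

*Remark 3.5.* The stable side needs only the standard argument. If $0<\eta\lambda_1\le2-m^{-1/5}$ and $m\ge\kappa^5$, then Lemma A.5 with $s=0$ gives $\|\mathbf r_t-(I-\eta K)^t\mathbf r_0\|\le m^{-1/11}\|\mathbf r_0\|$ for all $t$. This recovers the unmodified trace law.

**Power-law spectra.** For the spectra considered by Anonymous (2026), the error is small relative to the decaying loss itself.

**Corollary 3.6.** *In the setting of Theorem 3.3, assume (1) with $c_+=O(c_-)$. Suppose that $\lambda_i\asymp\lambda_1i^{-q}$ with $q>1$, that $n^q\ge\delta^{-2}$, and that $\gamma\le1/(6q)$. Then*

$$\mathcal L(\mathbf w_t)=\big(1+O(\delta^{1/(4q)})\big)\hat{\mathcal L}_t\qquad\text{for } t\le\delta^{-1-\gamma}.$$

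*In particular, $\mathcal L(\mathbf w_t)\asymp\mathcal L(\mathbf w_0)\,t^{-(1-1/q)}$ for $3t_*\le t\le\delta^{-1-\gamma}$.*

*Proof.* See Appendix A.8. □

## 4 Conclusion and Discussion

Near the stability threshold, a catapult changes only the top term of the trace law. The reason is a symmetry. Changing the sign of the output layer negates the network and preserves the law of its initialization. As a result, the force that the spike exerts on the other components is, up to a negligible error, an alternating sign times a slowly varying sequence. Its accumulated effect cancels to every order in $\delta$.

**Limitation.** We require a smooth activation and a separated top eigenvalue, and we have not estimated $m_0$. We do not cover a fixed $\delta>0$ as $m\to\infty$, or the window $-m^{-1/5}<\delta<m^{-1/10}$. For $L\ge2$, the all-time statement needs $\delta$ below roughly $\kappa^{-1/2}$. Removing this restriction would require a deep version of Lemma A.6.

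## A Omitted Proofs

### A.1 Notation and key lemmas

Write $\mathbf w=\mathbf w_0+\sqrt m\,u$, and set

$$g(u)=\frac{\mathbf r(\mathbf w)}{\sqrt{m\lambda_1}},\qquad G(u)=Dg(u),\qquad \Theta(u)=G(u)G(u)^\top=\frac{K(\mathbf w)}{\lambda_1},\qquad h=\eta\lambda_1 .$$

A time subscript $j$ means evaluation at $u_j$. Without an argument, $G$ and $\Theta$ are evaluated at $0$. Let $\bar G_j$ be the mean of $G(u)$ over the segment $[u_j,u_{j+1}]$. Then

$$u_{j+1}=u_j-hG_j^\top g_j,\qquad g_{j+1}=(I-h\bar G_jG_j^\top)g_j. \tag{3}$$

Put $v=\mathbf v_1$ and $P=I-vv^\top$, and let $S$ be the restriction of $I-h\Theta$ to $v^\perp$. We use the scales

$$\tau=\gamma/10,\quad \xi=m^{-1/2}\le\delta^5,\quad \rho=\delta^{1-\tau},\quad T=\lceil\delta^{-1-\tau}\rceil,\quad \epsilon_0=\delta^{1/2-4\tau}.$$

The symbols $c$, $C$ and $O(\cdot)$ involve constants depending only on $L,\sigma,\nu,k,\gamma$. The symbols $\lesssim$ and $\tilde O(\cdot)$ also hide a factor $m^{C\iota}$, with $C$ independent of a parameter $\iota>0$. We choose $\iota$ so small that each of the finitely many such factors is at most $m^{-\tau/(10k)}\le\delta^{-\tau/10}$. We then take $m$ large.

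**Tree tensors.** Given a finite tree, place $D^\ell g(u)$ at each vertex of degree $\ell$, and contract parameter indices along the edges. The result $F(u)$ has one data index per vertex, and we measure it in Frobenius norm. We call $F$ *even* or *odd* according to its number of vertices. Thus $g$ is odd and $\Theta$ is even. The proof uses trees and derivatives only up to an order $R$ that depends on $k$.

**Lemma A.1** (Regularity). *With probability at least $1-1/m$, there is a norm $\|\cdot\|_*\ge\|\cdot\|$ on parameter space such that the following holds whenever $\lambda_1\ge\nu n$.*

1. *On the ball $\|u\|_*\le m^{-\iota}$, the operator $G(u)^\top$, from Euclidean $\mathbb R^n$ to $\|\cdot\|_*$, is $\tilde O(1)$. So are its first $R$ derivatives with respect to $\|\cdot\|_*$.*
2. *On this ball, the first $R$ derivatives of each tree tensor with at most $R$ vertices are $\tilde O(1)$ with respect to $\|\cdot\|_*$. The first derivative is also $\tilde O(1)$ with respect to $\|\cdot\|$.*
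3. *For trees with $2$ to $R$ vertices, $F(0)=O(1)$, and $F(0)=\tilde O(\xi)$ if $F$ is odd. Also $\mathrm{tr}K=O(n)$ and $\|\mathbf a\|\le2\sqrt m$.*

We work on this event, which does not involve the labels or $\eta$. Condition 3.2 gives $\langle v,g_0\rangle\asymp\|g_0\|\asymp\xi$ and $P\Theta P\preceq(1-c)P$. Hence $\|S\|\le1$ and $\|(I+S)^{-1}\|=O(1)$.

Let $H[u]=DG(0)[u]$, and define

$$e=H[G^\top v]^\top v,\qquad \dot\Theta=H[e]G^\top+GH[e]^\top .$$

Both $\|e\|^2$ and $\dot\Theta$ come from four-vertex tensors contracted with copies of $v$, so both are $O(1)$. Symmetry of second derivatives gives $v^\top D\Theta(0)[u]\,v=2\langle e,u\rangle$. Therefore

$$\nabla\lambda_1=2\lambda_1e/\sqrt m,\qquad v^\top\dot\Theta v=2\|e\|^2 .$$

Let $u$ have output block $\mathbf a/\sqrt m$ and all other blocks zero. Moving to $su$ multiplies $K_{\rm hid}$ by $(1+s)^2$ and fixes $K-K_{\rm hid}$. Thus $\langle e,u\rangle=v^\top K_{\rm hid}v/\lambda_1\ge c$, and so $\|e\|\asymp1$. This proves the estimates for $A$ and $t_*$.

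Let $\dot v\perp v$ solve $(I-\Theta)\dot v=P\dot\Theta v$. Then $\dot v=O(1)$, and for small $\beta$,

$$(\Theta-\beta\dot\Theta)(v-\beta\dot v)=(1-2\beta\|e\|^2)(v-\beta\dot v)+O(\beta^2). \tag{4}$$

Starting from $\beta_0=0$, define

$$\chi_j=\langle v-\beta_j\dot v,g_j\rangle,\quad \beta_{j+1}=\beta_j+2\chi_j^2,\quad X_j=\sqrt8\,\|e\|(-1)^j\chi_j,\quad s_j=\delta-4\|e\|^2\beta_j .$$

Then $s_{j+1}=s_j-X_j^2$ and $\sqrt{m\lambda_1}\,\chi_j=(-1)^jAX_j/\delta$. Also $X_0=\delta\,\mathrm{sech}(\delta t_*)\asymp\xi$.

With $B=3/\|e\|+1/\|e\|^2$, let $\mathcal H(t)$ be the statement

$$\max_{j\le t}\{\|g_j\|,\beta_j\}\le B\delta,\qquad \sum_{j\le t}\|g_j\|\le B,\qquad \sum_{j\le t}\|Pg_j\|+\sum_{j<t}\|g_j+g_{j+1}\|\le\rho .$$

**Lemma A.2** (Kernel drift). *Assume $\mathcal H(t)$ with $t\le T$. Then $\|u_j\|_*\lesssim\rho$ for $j\le t+1$. For $j\le t$ and $u,u'\in[u_j,u_{j+1}]$,*

$$G(u)G(u')^\top=\Theta-\beta_j\dot\Theta+\tilde O(\rho^2).$$

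**Lemma A.3** (No lasting leak). *Assume $\mathcal H(t)$ with $t\le T$. For $j\le t+1$, the deviation $d_j=Pg_j-S^jPg_0$ satisfies*

$$\|d_j\|\le\delta^{1-\tau/2}\|g_j\|+\epsilon_0\xi .$$

**Lemma A.4** (The spike). *Suppose $X_{j+1}=(1+s_j)X_j+O(\delta^{2-3\tau}(|X_j|+\xi))$ for $j\le t<T$. Then, for $j\le t+1$,*

$$X_j=(1+O(\epsilon_0))\,\delta\,\mathrm{sech}(\delta(j-t_*))+O(\delta^{1/2}\xi),\qquad s_j=-\delta\tanh(\delta(j-t_*))+O(\epsilon_0\delta).$$

**Lemma A.5** (Stable phase). *Suppose $h\le3$, $\|u_s\|_*\le m^{-\iota}/2$, $g_s=O(\xi)$ and $\|I-h\Theta_s\|\le1-h\lambda$ with $\lambda\ge0$. Let $t\ge s$, and suppose that $h(t-s)=O(m^{1/5})$ or $\lambda\ge cm^{-1/5}$. Then*

$$h\sum_{j=s}^t\|g_j\|=O(m^{-3/10}),\qquad \|\Theta_t-\Theta_s\|\lesssim m^{-3/10},\qquad \|g_t-(I-h\Theta_s)^{t-s}g_s\|\lesssim m^{-1/10}\xi .$$

**Lemma A.6** (Relative perturbation). *If $L=1$, $m\ge\kappa^5$ and $\|u\|_*\lesssim\rho$, then $\|(G(u)-G)^\top\alpha\|\lesssim\rho\|G^\top\alpha\|$ for all $\alpha\in\mathbb R^n$.*

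### A.2 Proof of Theorem 3.3

**Through the spike.** Clearly $\mathcal H(0)$ holds. Assume $\mathcal H(t)$ with $t<T$. For $j\le t+1$, Lemma A.3 gives

$$\|Pg_j\|\le\delta^{1-\tau/2}\|g_j\|+O(\xi),\qquad \|g_j\|\le2|\chi_j|+O(\xi). \tag{5}$$

By (3), (4), Lemma A.2 and $\beta_{j+1}-\beta_j=O(\delta^2)$,

$$\chi_{j+1}=-(1+s_j)\chi_j+\tilde O(\rho^2\|g_j\|)\qquad (j\le t).$$

So Lemma A.4 applies. Up to time $t+1$ it yields $|X_j|\le2\delta$, $|s_j|\le2\delta$ and $\sum_j|X_j|\le\pi+o(1)$. With (5), these give the first two bounds in $\mathcal H(t+1)$.

By (3) and Lemma A.2, $\|g_j+g_{j+1}\|=O(\|Pg_j\|+\delta\|g_j\|)$. The last sum in $\mathcal H(t+1)$ is therefore $O(\delta^{1-\tau/2}+T\xi)\le\rho$. By induction, $\mathcal H(T)$ holds.

For $t\le T$, Lemmas A.3 and A.4 now give the first bound in (2), with $O(\epsilon_0)=o(\varepsilon)$ in place of $\varepsilon$. Lemma A.2, (4) and the spectral gap give $h\|\Theta_t\|=2+s_t+\tilde O(\rho^2)$, which proves the second bound.

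**After the spike.** Since $\delta T\ge\delta^{-\tau}\gg\log m$, we have

$$g_T=S^TPg_0+O(\epsilon_0\xi),\qquad h\|\Theta_T\|=2-\delta+O(\epsilon_0\delta),$$

$$\|\Theta_T-\Theta\|=O(\delta),\qquad \|G_T-G\|\lesssim\rho .$$

Here $S^T$ is the $T$-th power of $S$. In cases (b) and (c), there is also a $\varrho=o(\varepsilon)$ such that

$$\|(G_T-G)^\top\alpha\|\le\varrho\|G^\top\alpha\|\qquad\text{for all }\alpha. \tag{6}$$

In (b) this holds with $\varrho\lesssim\rho\sqrt\kappa\le\varepsilon\delta^{4\tau}$. In (c) it is Lemma A.6.

In both cases $\kappa\le m^{1/5}$, and (6) gives $\lambda_{\min}(\Theta_T)\ge1/(4\kappa)$. Hence Lemma A.5 applies at $s=T$ with $\lambda\ge cm^{-1/5}$. In particular $\sum_j\|g_j\|<\infty$, so the iterates converge to a point of zero loss. In case (a), Lemma A.5 applies with $\lambda=0$, because $t\le\delta^{-2}\le m^{1/5}$.

In all three cases, the second bound in (2) therefore persists for $t>T$, and

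$$g_t=(I-h\Theta_T)^{\ell}g_T+\tilde O(\delta\xi),\qquad \ell=t-T .$$

It remains to replace $\Theta_T$ by $\Theta$. Let $P'$ project onto the orthogonal complement of the top eigenvector of $\Theta_T$, so that $\|P'-P\|=O(\delta)$. Telescoping gives

$$Q:=P\big[(I-h\Theta_T)^\ell-(I-h\Theta)^\ell\big]P'=-h\sum_{i<\ell}S^{\ell-1-i}P(\Theta_T-\Theta)(I-h\Theta_T)^iP' .$$

For unit vectors $x,y$, put $x_i=S^iPx$ and $y_i=(I-h\Theta_T)^iP'y$. The eigenvalues of $h\Theta P$ and $h\Theta_TP'$ lie in $[0,2-c]$. Summing geometric series shows that $\sum_i\|G^\top x_i\|^2$ and $\sum_i\|G_T^\top y_i\|^2$ are $O(1)$. Since $\Theta_T-\Theta=G(G_T-G)^\top+(G_T-G)G_T^\top$, Cauchy–Schwarz gives

$$|x^\top Qy|\le C\Big(\sum_{i<\ell}\|(G_T-G)^\top x_i\|^2+\|(G_T-G)^\top y_i\|^2\Big)^{1/2}.$$

In case (a) this is $\tilde O(\rho\sqrt t)=\tilde O(\varepsilon\delta^{4\tau})$. Under (6) it is $O(\varrho)$. Hence $\|Q\|=o(\varepsilon)$.

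Finally, $g_T=P'g_T+O(\epsilon_0\xi)$, and both $I-h\Theta_T$ and $S$ are contractions. Therefore

$$g_t=P(I-h\Theta_T)^\ell P'g_T+O(\epsilon_0\xi)=S^tPg_0+o(\varepsilon\xi).$$

For $t\ge T$ the top component of $\hat{\mathbf r}_t$ is $o(\varepsilon\|\mathbf r_0\|)$, so (2) follows. □

### A.3 Proof of Lemma A.1

We use two published facts. For a smooth function $\varphi$ of a standard Gaussian vector and $p\ge2$,

$$\mathbb E|\varphi-\mathbb E\varphi|^p\le C_p\,\mathbb E\|\nabla\varphi\|^p \tag{7}$$

(Pisier, 1986). For an $m\times m$ standard Gaussian matrix $W$, $\mathbb P(\|W\|>2\sqrt m+s)\le2\exp(-cs^2)$ (Vershynin, 2018, Section 7.3).

**Expressions.** Put $A^l=W^l/\sqrt m$ for $l\ge2$. For $Z\in\mathbb R^m$, let $\mathrm{av}(Z)$ be the mean of its entries. Products of vectors are entrywise.

An *expression* is a vector attached to a layer and built at initialization as follows. The generators $\mathbf 1$, $\mathbf a$ and $\sigma^{(r)}(z^l(\mathbf x_i))$ have size one. Expressions in the same layer may be multiplied, which adds their sizes. One may also apply $A^l$, $(A^l)^\top$ or $Z\mapsto\mathrm{av}(Z)\mathbf 1$, each of which adds one to the size. Constant vectors belong to every layer.

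**Moments.** Let $DZ$ be the Jacobian with respect to $\mathbf w_0$. Define

$$|Z|_p^p=\frac1m\sum_j|Z_j|^p,\qquad |DZ|_p^p=\frac1m\mathrm{tr}\,(DZ\,DZ^\top)^{p/2}.$$

We claim that for every expression and every $p\ge2$, both quantities have expectation bounded independently of $m$ and the data.

The bounds are clear for $\mathbf 1$, $\mathbf a$ and $z^1$. They are preserved by the Lipschitz maps $\sigma^{(r)}$ and by averaging. They are preserved by products, by Hölder's inequality for vectors and for Schatten norms. For $Z'=A^lZ$, and likewise for the transpose,

$$|DZ'|_p\le|Z|_2+\|A^l\|\,|DZ|_p,\qquad |Z'|_2\le\|A^l\|\,|Z|_2 .$$

Permuting neurons shows that the entries of $Z'$ are identically distributed. Hence $|\mathbb EZ'_j|^2\le\mathbb E|Z'|_2^2$. Jensen's inequality gives $\frac1m\sum_j\|\nabla Z'_j\|^p\le|DZ'|_p^p$. So (7) bounds $\mathbb E|Z'|_p^p$, which proves the claim.

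Since $\|\nabla\mathrm{av}(Z)\|\le m^{1/p-1/2}|DZ|_p$, we obtain

$$\mathbb E\|Z\|_\infty^p\le C_pm,\qquad \mathbb E|\mathrm{av}(Z)-\mathbb E\,\mathrm{av}(Z)|^p\le C_pm^{1-p/2}.$$

Fix a large integer $N$ and put $M=m^{1/N}$. From now on, use only generators with $r\le2N$. There are $O(n^{2N})$ expressions of size at most $2N$. Take $p$ large and apply a union bound. With probability at least $1-1/m$, every $\|A^l\|\le3$, and all these expressions satisfy

$$\|Z\|_\infty\le M,\qquad |\mathrm{av}(Z)-\mathbb E\,\mathrm{av}(Z)|\le M\xi. \tag{8}$$

**Part 3.** Let $\phi_i(u)=f(\mathbf w;\mathbf x_i)/\sqrt m$. Define $b^L=\sigma'(z^L)\mathbf a$ and $b^{l-1}=\sigma'(z^{l-1})\,((A^l)^\top b^l)$. The blocks of $\nabla\phi_i$ are

$$b^1\mathbf x_i^\top/\sqrt m,\qquad b^l\sigma(z^{l-1})^\top/m,\qquad \sigma(z^L)/\sqrt m. \tag{9}$$

Call a direction *elementary* if its first, middle and output blocks are bounded linear combinations of terms $Z\mathbf x_i^\top/\sqrt m$, $ZZ'^\top/m$ and $Z/\sqrt m$, respectively, where $Z,Z'$ are expressions.

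Note that $(ZZ'^\top/m)Z''=Z\,\mathrm{av}(Z'Z'')$. The chain rule therefore shows that $D^r\nabla\phi_i(0)[V_1,\dots,V_r]$ is elementary whenever $V_1,\dots,V_r$ are. Inner products of elementary directions are bounded combinations of averages of expressions.

Build a tree tensor from $\phi$ in place of $g$, and cut one edge. Each entry becomes such an inner product. For $N$ large, it has mean $O(1)$ and lies within $O(M\xi)$ of its mean. The map $\mathbf a\mapsto-\mathbf a$ is orthogonal, preserves the initialization law and negates $f$. It therefore negates odd tensors, whose entries must have mean zero.

Passing from $\phi$ to $g$ contributes a factor $\lambda_1^{-1/2}\le(\nu n)^{-1/2}$ per vertex. This turns the entrywise bounds into the stated Frobenius bounds. The bounds on $\mathrm{tr}K$ and $\|\mathbf a\|$ also follow from (8).

**The norm.** In each layer, let the unit ball of $\|\cdot\|_*$ be the convex hull of the Euclidean unit ball and the vectors $\pm M^{-\mathrm{size}(Z)}Z$, for expressions $Z$ of size at most $N$.

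If $N<\mathrm{size}(Z)\le2N$, then (8) gives $\|M^{-\mathrm{size}(Z)}Z\|\le M^{-N}\sqrt m\le1$. So these vectors lie in the ball as well. Checking on the vectors that generate the ball gives

$$\|Y\|_\infty\le\|Y\|_*\le\|Y\|,\qquad \|YY'\|_*\le\|Y\|_*\|Y'\|_*,\qquad \|A^l\|_{*\to*},\ \|(A^l)^\top\|_{*\to*}\le M .$$

Let $\|Y\|_*\le1/M$ and $r\le N$. Expand $\sigma^{(r)}(z^l+Y)$ entrywise to order $N-1$. The polynomial part has $*$-norm $O(M)$. The remainder has Euclidean norm $O(\sqrt m\,M^{-N})=O(1)$. Hence

$$\|\sigma^{(r)}(z^l+Y)\|_*=O(M). \tag{10}$$

For $u=(U^1,\dots,U^L,u^a)$, let $\|u\|_*$ be the maximum of

$$\|u\|,\quad \sup_{\|\mathbf x\|\le1}\|\sqrt m\,U^1\mathbf x\|_*,\quad \|U^l\|_{*\to*},\ \|(U^l)^\top\|_{*\to*}\ (l\ge2),\quad \|\sqrt m\,u^a\|_* .$$

**Parts 1 and 2.** The vectors $\sigma(z^l)$ and $b^l$ at $u$ are obtained by $O(L)$ operations. Each is a product, a multiplication by $A^l+U^l$ or its transpose, or an application of $\sigma$ or $\sigma'$. Derivatives of the last kind of operation are controlled by (10).

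Induct over the layers, using the chain rule and the mean value theorem. This gives $C_1=C_1(L,R)$, independent of $N$, with two properties on the ball $\|u\|_*\le M^{-C_1}$. Each $z^l$ stays within $1/M$ of its initial value in $\|\cdot\|_*$. The vectors $\sigma(z^l)$ and $b^l$, and their first $2R$ derivatives, are bounded by $M^{C_1}$.

The $*$-norm of a block in (9) is at most the product of the $*$-norms of its layer vectors. So for $N$ large, $\nabla\phi_i$ and its first $2R$ derivatives are at most $m^\iota$ on $\|u\|_*\le m^{-\iota}$. Since $\sum_i|\alpha_i|/\sqrt{\lambda_1}=O(\|\alpha\|)$, part 1 follows.

For a tree with at least two vertices, each entry is an inner product of nested vectors $D^r\nabla\phi_i[V_1,\dots,V_r]$. The gradient of an entry is a sum of such vectors, one rooted at each vertex. Since $\|\cdot\|\le\|\cdot\|_*$, this proves part 2. The one-vertex case follows from part 1. □

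### A.4 Proof of Lemma A.2

Put $\alpha_j=-h\sum_{i<j}g_i$. The identity $2\sum_{i<j}g_i=g_0-g_j+\sum_{i<j}(g_i+g_{i+1})$ and $\mathcal H(t)$ give $\alpha_j=O(\rho)$ for $j\le t$. The same bound follows for $j=t+1$. Summation by parts yields

$$u_j=G_{j-1}^\top\alpha_j-\sum_{0<i<j}(G_i-G_{i-1})^\top\alpha_i .$$

While the earlier iterates lie in the ball of Lemma A.1, the $i$-th summand has $*$-norm $\tilde O(\rho\|g_{i-1}\|)$. Thus $\|u_j\|_*\lesssim\rho$ uniformly in $j$. By induction the iterates stay in the ball.

Taylor expansion now gives, in $\|\cdot\|_*$,

$$u_j=G^\top\alpha_j-h\sum_{i<j}H[u_i]^\top g_i+\tilde O(\rho^2).$$

Write $u_i=\bar u_i+\frac h2G_i^\top g_i$, where $\bar u_i=\frac12(u_i+u_{i+1})$. We have

$$\|\bar u_{i+1}-\bar u_i\|_*\lesssim\|g_i+g_{i+1}\|+\rho(\|g_i\|+\|g_{i+1}\|).$$

So $(\bar u_i)_{i\le t}$ has total variation $\tilde O(\rho)$. A second summation by parts gives $\sum_{i<j}H[\bar u_i]^\top g_i=\tilde O(\rho^2)$.

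Next, $g_i=\chi_iv+O(\|Pg_i\|)$ and $h^2/2=2+O(\delta)$. Hence

$$\frac{h^2}2\sum_{i<j}H[G_i^\top g_i]^\top g_i=2\sum_{i<j}\chi_i^2\,e+\tilde O\Big(\sum_{i<j}\|g_i\|\|Pg_i\|+\rho\|g_i\|^2\Big)=\beta_je+\tilde O(\rho^2).$$

Every point of $[u_j,u_{j+1}]$ therefore has the form $G^\top\alpha-\beta_je+\tilde O(\rho^2)$ with $\alpha=O(\rho)$. Substitute this into

$$G(u)G(u')^\top=\Theta+H[u]G^\top+GH[u']^\top+\tilde O(\rho^2).$$

The matrix $H[G^\top\alpha]G^\top$ is a three-vertex tensor at $0$ contracted with $\alpha$. It is thus $\tilde O(\xi\rho)$, and the lemma follows. □

### A.5 Proof of Lemma A.3

We control high-order time differences of all tree tensors, and then recover $d_j$ from one such difference.

By Lemma A.2, $\|u_j\|_*\lesssim\rho$ and $\|g_{j+1}\|=O(\|g_j\|)$, and each step has $*$-length $\tilde O(\delta)$. These bounds, together with $\|\bar G_jG_j^\top-\Theta\|\lesssim\delta$, extend to any bounded number of steps after $t$. Each stage below uses only boundedly many extra time steps and tree vertices.

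By Lemma A.1, even tensors are $\tilde O(1)$ along the trajectory and odd tensors are $\tilde O(\rho)$. During any bounded number of initial steps, $\|u_j\|_*$ and all odd tensors are $\tilde O(\xi)$.

Put $\theta=\rho^2T^{3/2}\asymp\delta^{1/2-7\tau/2}$ and $\zeta_r=\rho\theta^r+\xi\sqrt T$. We will use

$$\zeta_r\zeta_s\le3\rho\zeta_{r+s},\qquad \rho\zeta_r\le\theta\zeta_r\le\zeta_{r+1},\qquad \rho\sqrt T\le\theta\le1\le\rho T. \tag{11}$$

**The hierarchy.** Set $\tilde F_j=F(u_j)$ for even $F$, and $\tilde F_j=(-1)^jF(u_j)$ for odd $F$. Let $\partial$ be the forward difference in $j$.

Expand $F(u_j-hG_j^\top g_j)$ to order $2k$. The remainder is $\tilde O(\delta^{2k+1})=O(\xi^3)$. The term of order $\ell$ is a combination of tree tensors with $\ell$ extra leaves, each leaf contracted with $g_j$. Counting parities gives

$$\partial\tilde F_j=\mathcal M_2\quad(F\text{ even}),\qquad \tilde F_{j+1}+\tilde F_j=hE_j\tilde g_j+\mathcal M_3\quad(F\text{ odd}). \tag{12}$$

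Here $E_j=DF(u_j)G_j^\top$ is a sum of even tensors, and $E_j=\Theta_j$ when $F=g$. The symbol $\mathcal M_\ell$ stands for $O(\xi^3)$ plus a bounded combination, with time-independent coefficients, of contractions of tilded tensors of which at least $\ell$ are odd.

**Difference estimates.** We prove by induction on $r\le 2k+1$ that

$$\|\partial^r\tilde F\|\lesssim\zeta_r\quad(F\text{ odd}),\qquad \|\partial^r\tilde F\|\lesssim\rho\zeta_{r-1}\quad(F\text{ even},\ r\ge1). \tag{13}$$

The case $r=0$ was noted above. Assume (13) through order $r$. The discrete Leibniz rule and (11) give $\|\partial^r\mathcal M_\ell\|\lesssim\rho^{\ell-1}\zeta_r$ for $\ell=2,3$. By (12), this proves the even case at order $r+1$.

For odd $F$, apply $\partial^{r+1}$ to (12). For $s\ge1$, the Leibniz term containing $\partial^sE$ is $\tilde O(\rho\zeta_{s-1}\zeta_{r+1-s})=\tilde O(\rho^2\zeta_r)$. Also $\|\partial^{r+1}\mathcal M_3\|\le2\sup\|\partial^r\mathcal M_3\|$. Write $\partial^{r+1}\tilde g_j=U_jv+Y_j$ with $Y_j\perp v$. Then

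$$\partial^{r+1}\tilde F_{j+1}+\partial^{r+1}\tilde F_j=hE_j(U_jv+Y_j)+\tilde O(\rho^2\zeta_r). \tag{14}$$

*The top component.* For $F=g$, equation (12) gives

$$\partial\langle v,\tilde g_j\rangle=\delta\langle v,\tilde g_j\rangle+hv^\top(\Theta_j-\Theta)\tilde g_j+v^\top\mathcal M_3 .$$

Applying $\partial^r$ yields $|U_j|\lesssim\rho\zeta_r$.

*The other components.* Project (14), with $F=g$, onto $v^\perp$. Since $P\Theta_jv=\tilde O(\rho)$,

$$Y_{j+1}=-(I-hP\Theta_jP)Y_j+\tilde O(\rho^2\zeta_r). \tag{15}$$

We have $0\preceq hP\Theta_jP\preceq(2-c)P$. Hence $\|(I-hP\Theta_jP)Y_j\|^2\le\|Y_j\|^2-c\|G_j^\top Y_j\|^2$. Summing over $O(T)$ steps from $Y_0=\tilde O(\xi)$ gives

$$\max_j\|Y_j\|+\Big(\sum_j\|G_j^\top Y_j\|^2\Big)^{1/2}\lesssim\zeta':=\xi+T\rho^2\zeta_r. \tag{16}$$

Projecting the same equation onto $v$, and using $\rho\zeta_r\le\zeta'$, gives $|\partial U_j|\lesssim\rho\zeta'$. Pairing consecutive terms, we get

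$$\Big|\sum_{i<j}(-1)^iU_i\Big|\lesssim\zeta'+T\rho\zeta'\lesssim\sqrt T\zeta' .$$

*A general odd tensor.* In (14), replace $E_jv$ by $E_0v$, at a cost of $\tilde O(\rho^2\zeta_r)$. The Euclidean bound in Lemma A.1(2) gives $\|E_jY_j\|\lesssim\|G_j^\top Y_j\|$. Solve (14) as an alternating sum, and apply Cauchy–Schwarz with (16):

$$\|\partial^{r+1}\tilde F_j\|\lesssim\xi+\sqrt T\zeta'+T\rho^2\zeta_r\lesssim\xi\sqrt T+\theta\zeta_r\le2\zeta_{r+1}.$$

This completes the induction.

**Comparison with the linear dynamics.** Take $r=2k$. Since $\theta\le\delta^{1/4}$, we have $\theta^r\le\xi$. Thus $\zeta_r\le2\xi\sqrt T$ and $\zeta'\le3\xi$. Put $\hat Y_j=(-1)^jY_j$. By (15),

$$\hat Y_j-S^j\hat Y_0=-h\sum_{i<j}S^{j-1-i}P\big[G(G_i-G)^\top+(G_i-G)G_i^\top\big]\hat Y_i+\tilde O(\theta\xi).$$

Now use $\|S^\ell PG\|=O((\ell+1)^{-1/2})$, $\|G_i-G\|\lesssim\rho$ and (16). The sum is $\tilde O(\rho\sqrt T\xi)=\tilde O(\theta\xi)$.

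Let $\tilde d_j=(-1)^jd_j$. By (3), $d_0=0$ and

$$\partial\tilde d_j=-(I+S)\tilde d_j+f_j,\qquad f_j=(-1)^jhP(\bar G_jG_j^\top-\Theta)g_j. \tag{17}$$

For bounded $j$ we have $f_j=\tilde O(\xi^2)$, so $\partial^{r+1}\tilde d_0=\tilde O(\xi^2)$. It follows that

$$\partial^{r+1}\tilde d_j=Y_j-(-S)^j\big(Y_0-\partial^{r+1}\tilde d_0\big)=\tilde O(\theta\xi).$$

Finally, (17) reads $\tilde d_j=(I+S)^{-1}(f_j-\partial\tilde d_j)$. Iterating this identity $r+1$ times gives

$$\|d_j\|\le C\|\partial^{r+1}\tilde d_j\|+C\max_{0\le i\le r}\|f_{j+i}\|\lesssim\theta\xi+\delta\|g_j\| .$$

The spare factor $\delta^{-\tau/2}$ in the statement absorbs the hidden factors. □

### A.6 Proof of Lemma A.4

Put $\epsilon_1=\delta^{1/2-3\tau}$. Let $j_1$ be the first time at which $X_j\le\delta^{1/2}\xi$, or $\infty$ if there is none. Before $j_1$,

$$X_{j+1}=(1+s_j+\varepsilon_j)X_j,\qquad \varepsilon_j=O(\epsilon_1\delta).$$

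Let $\omega_j=(s_j^2+X_j^2)^{1/2}$. While $\omega_j\le2\delta$,

$$\omega_{j+1}^2-\omega_j^2=X_j^2\big(X_j^2+2\varepsilon_j+(s_j+\varepsilon_j)^2\big)=O(\epsilon_1\delta)X_j^2,\qquad \sum_{i\le j}X_i^2=\delta-s_j+X_j^2\le4\delta .$$

By induction, $\omega_j=(1+O(\epsilon_1))\delta$ and $X_j>0$ for $j\le j_1$.

Define $\varphi_j$ by $\sinh\varphi_j=-s_j/X_j$. Then $X_j=\omega_j\,\mathrm{sech}\,\varphi_j$ and $s_j=-\omega_j\tanh\varphi_j$. Moreover,

$$\sinh\varphi_{j+1}-\sinh\varphi_j=\frac{\omega_j^2+s_j\varepsilon_j}{(1+s_j+\varepsilon_j)X_j}=(1+O(\epsilon_1))\,\delta\cosh\varphi_j .$$

Since $\cosh$ is a $1$-Lipschitz function of $\sinh$, it changes by a factor $1+O(\delta)$ over this step. Hence $\varphi_{j+1}-\varphi_j=(1+O(\epsilon_1))\delta$. Also $\varphi_0=-\delta t_*+O(\xi^2/\delta^2)$ and $\epsilon_1\delta T=O(\epsilon_0)$. So $\varphi_j=\delta(j-t_*)+O(\epsilon_0)$, which proves the lemma for $j\le j_1$.

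Suppose $j_1$ is finite. Since $\varphi_j$ increases and $X_{j_1}=o(X_0)$, we have $\varphi_{j_1}>|\varphi_0|$. Thus $s_{j_1}=-\delta+O(\epsilon_0\delta)$. For $j\ge j_1$ it also follows that $\delta\,\mathrm{sech}(\delta(j-t_*))=O(\delta^{1/2}\xi)$ and $\tanh(\delta(j-t_*))=1-O(\epsilon_0)$.

From $j_1$ on, induction gives

$$|X_{j+1}|\le(1-\delta/2)\delta^{1/2}\xi+O(\delta^{2-3\tau}\xi)\le\delta^{1/2}\xi,$$

while $s_j$ changes by at most $T\delta\xi^2$ in total. □

### A.7 Proofs of Lemmas A.5 and A.6

*Lemma A.5.* Suppose that $h\sum_{i=s}^j\|g_i\|\le C'm^{-3/10}$. Then the iterates through time $j+1$ lie within $\tilde O(m^{-3/10})$ of $u_s$ in $\|\cdot\|_*$. By (3), for $s\le i\le j$,

$$g_{i+1}=(I-h\Theta_s)g_i+\tilde O(hm^{-3/10}\|g_i\|).$$

In particular, $\|g_{i+1}\|\le(1-h\lambda+hm^{-1/4})\|g_i\|$. Under the first alternative, $\|g_i\|\le2\|g_s\|$ up to time $t$. Under the second, the norms decay with ratio at most $1-h\lambda/2$. Since $\xi m^{1/5}=m^{-3/10}$, the assumed bound extends to $j+1$ for a suitable constant $C'$. Summing the errors in the display gives the last estimate. □

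*Lemma A.6.* Let $\|\alpha\|=1$, and define $\psi(w)=\lambda_1^{-1/2}\sum_i\alpha_i\sigma(\langle w,\mathbf x_i\rangle)$ for $w\in\mathbb R^d$. For each $r\ge1$, $\|\nabla^r\psi\|_F$ is bounded by a constant. The block of $G(u)^\top\alpha$ belonging to a neuron $(a,w)$ is $m^{-1/2}(\psi(w),a\nabla\psi(w))$.

Let $\hat N_r^2$ be the mean of $\|\nabla^r\psi\|_F^2$ over the initial neurons. Let $N_r^2$ be its standard Gaussian integral. Each neuron has moved by $O(\|u\|_*)$, and $\|\mathbf a\|_\infty\lesssim1$. Taylor expansion therefore gives

$$\|(G(u)-G)^\top\alpha\|\lesssim\rho\Big(\xi+\sum_{r=1}^{k+2}\hat N_r\Big).$$

Now $\hat N_r^2$ is a quadratic form in $\alpha/\sqrt{\lambda_1}$, with entries

$$\langle\mathbf x_i,\mathbf x_{i'}\rangle^r\,\mathrm{av}\big(\sigma^{(r)}(z^1(\mathbf x_i))\,\sigma^{(r)}(z^1(\mathbf x_{i'}))\big).$$

By (8), $|\hat N_r^2-N_r^2|\lesssim\xi$ for $0\le r\le k+2$, uniformly in $\alpha$.

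If $\psi_\ell$ is the degree-$\ell$ Hermite component of $\psi$, then

$$N_r^2=\sum_\ell\ell(\ell-1)\cdots(\ell-r+1)\|\psi_\ell\|_{L^2}^2 .$$

The terms with $\ell\le m^\iota$ sum to at most $m^{r\iota}N_0^2$. With $r'=r+\lceil1/\iota\rceil$, the remaining terms sum to $O(m^{-1}N_{r'}^2)=O(\xi)$. Thus $\hat N_r^2\lesssim\hat N_0^2+\xi$.

Finally, $\hat N_0\le\|G^\top\alpha\|$ and $\xi\le1/\kappa\le\|G^\top\alpha\|^2$. This proves the lemma. □

### A.8 Remaining proofs

*Positive entries imply the spectral part of Condition 3.2.* Suppose the entries of $K$ and $K_{\rm hid}$ lie in $[k_0,k_1]$ with $k_0>0$. By Perron–Frobenius, we may take $v$ to have positive entries.

Since $\lambda_1\ge k_0n$, the eigenvalue equation gives $\|v\|_\infty\le k_1/(k_0\sqrt n)$. Hence $\|v\|_1\ge k_0\sqrt n/k_1$. With $\nu=k_0^3/k_1^2$, this yields $v^\top K_{\rm hid}v\ge\nu n$.

The matrix $K-\nu n\,vv^\top$ has nonnegative entries and the positive eigenvector $v$. Its spectral radius is therefore $\lambda_1-\nu n$, and so $\lambda_2\le\lambda_1-\nu n$. □

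*Corollary 3.6.* For $i\ge2$ we have $|1-\eta\lambda_i|\le1-c\lambda_i/\lambda_1$. For $i\ge C(1+t)^{1/q}$ we have $(1-\eta\lambda_i)^{2t}\ge c$. When $t\le\delta^{-1-\gamma}$, also $n\gg(1+t)^{1/q}$. Comparing sums with integrals gives

$$\sum_{i\ge2}(1-\eta\lambda_i)^{2t}\langle\mathbf v_i,\mathbf r_0\rangle^2\asymp\|\mathbf r_0\|^2(1+t)^{-(1-1/q)}.$$

Apply Theorem 3.3(a) with $\varepsilon=\delta^{1/2-\gamma}$. Then

$$\varepsilon\|\mathbf r_0\|/\|\hat{\mathbf r}_t\|=O(\delta^{1/(2q)-3\gamma/2})=O(\delta^{1/(4q)}),$$

which is the first claim. For $t\ge3t_*$, the top component of $\hat{\mathbf r}_t$ is $O(\|\mathbf r_0\|\xi/\delta)=O(\delta^4\|\mathbf r_0\|)$. This is negligible and gives the second claim. □
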